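# When does Tseng's algorithm converge to a non-Minty solution of a quasimonotone variational inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for quasimonotone variational inequalities allow the limit to be a zero of the operator that is not a Minty solution. We ask from how many initial points this happens. Near such a zero of finite order in $\mathbb R^d$, we prove that the volume attracted to any set is at most a constant times the $(d-1)$-dimensional measure of that set. For an unconstrained Lipschitz analytic problem in dimension $d\ge2$ with a Minty solution and countably many other zeros, Tseng's algorithm therefore converges to a Minty solution from almost every initial point. The step size may be constant, or self-adaptive and rounded to an arbitrarily fine grid. For analytic operators we also determine exactly when a set of positive measure converges to non-Minty zeros. The main tool is a curvature bound for quasimonotone mappings in Hilbert spaces. Examples show that the conclusion fails at flat zeros and on active constraints.

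## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$ be continuous. The problem $VI(C,F)$ asks for $u\in C$ with
$$\langle F(u),z-u\rangle\ge0\quad\forall z\in C.\tag{1.1}$$
The associated Minty problem asks for $u\in C$ with
$$\langle F(z),z-u\rangle\ge0\quad\forall z\in C.\tag{1.2}$$
We write $S$ and $S_D$ for the two solution sets. The set $S_D$ is closed, convex and contained in $S$. For quasimonotone $F$ the inclusion can be strict [1].

A standard method for (1.1) is Tseng's algorithm [2]:
$$z_n=P_C(u_n-\lambda_nF(u_n)),\qquad u_{n+1}=z_n+\lambda_n(F(u_n)-F(z_n)).\tag{1.3}$$
Liu and Yang [3] equipped it with the step size
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|u_n-z_n\|}{\|F(u_n)-F(z_n)\|},\ \lambda_n+\xi_n\Big\},\tag{1.4}$$
where the quotient is read as $+\infty$ if its denominator vanishes. For quasimonotone operators they proved weak convergence when
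$$A=\{p\in C:F(p)=0\}\setminus S_D$$
is finite. Wang, Liu and Yang [4] extended this to infinite sets $A$ under the following conditions:

(a) $S_D\ne\emptyset$.

(b) $F$ is quasimonotone and Lipschitz continuous.

(c) $\|F\|$ is weakly sequentially lower semicontinuous.

(d) For each $u\in S_D$ there is $\delta>0$ such that the points $y\in\{u\}\cup A$ have pairwise disjoint neighbourhoods $\{x:|\langle r_i,x-y\rangle|<\delta,\ i\le m\}$, where the $r_i$ are unit vectors.

Under additional growth conditions they also obtained strong convergence and rates. Their analysis is designed to permit a limit in $A$, but all their examples with $A\neq\emptyset$ are one-dimensional. On the line, a zero of $1+\sin z$ blocks the way and attracts an interval. In higher dimensions the iterates could either pass around such a zero or be funnelled into it. This raises two problems.

**(P1)** Under (a)–(d), in dimension at least two, can a point of $A$ attract a set of positive measure?

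**(P2)** Without (d), for which operators does convergence to a point of $A$ occur with positive probability?

We answer both for analytic $F$ and $C=\mathbb R^d$, with constant steps or with (1.4) rounded to a grid. The answer to (P1) is no, and almost every run converges to a Minty solution at a polynomial rate (Theorem 5.3). The negative answer extends to smooth operators with zeros of finite order, but not to all $C^\infty$ operators (Example 6.2). The answer to (P2) is that $A$ must contain a piece of hypersurface transversal to the direction of $F$, and that this suffices (Theorem 5.4).

The closest earlier results concern saddle avoidance. The theorems of Lee et al. [5] and of Muşat and Boumal [6] require an expanding eigenvalue of the iteration map. At a point of $A$ that map has derivative equal to the identity, so they do not apply. We do use their passage from local to global statements, including the device in [6] of countably many, eventually constant step sizes. Achour, Hryniewicz and Westdickenberg [7] treat certain non-strict saddles of gradient systems by blow-up, under conditions on the leading Taylor term. We impose no such conditions, and $F$ need not be a gradient. Daniilidis, Drusvyatskiy and Lewis [8] construct descent curves of quasiconvex functions that bypass nonminimizing critical points. Corollary 5.1 concerns ordinary gradient descent instead.

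Our proofs rest on the inequality
$$0\le\langle DF(u)v,v\rangle\le M\|F(u)\|\,\|v\|^2\qquad(v\perp F(u))$$
near a point of $A$ of finite order (Theorem 4.1). The lower bound is classical [9]. The upper bound appears to be new even for gradients, where it bounds the curvature of the level sets near a degenerate critical point. For comparison, Ghomi and Howard [10] proved that convex real analytic hypersurfaces are $C^1$ but need not be $C^{1,1}$. A one-variable relative, which suggested our estimate, is the Bernstein inequality of Bondarenko and Viazovska [11] for monotone rational functions.

Section 2 collects known facts, and Section 3 states the assumptions and the algorithm. Section 4 proves the curvature bound, and Section 5 proves the convergence results. Section 6 contains examples.

## 2 Preliminaries

We write $g(u)=\|F(u)\|$. Lebesgue outer measure is denoted by $|\cdot|$ and Hausdorff measure by $\mathcal H^{d-1}$.

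**Definition 2.1.** (i) $F$ is *quasimonotone* if, for all $u,z\in H$,
$$\langle F(u),z-u\rangle>0\ \Longrightarrow\ \langle F(z),z-u\rangle\ge0 .$$
(ii) A zero $p$ of $F$ has *finite order* if, for some $k\ge1$, $F$ is $C^{2k+1}$ near $p$ and $D^kF(p)\ne0$.

The first lemma is immediate from the definition; see also [9].

**Lemma 2.1.** (i) Quasimonotonicity is preserved by pointwise limits, by multiplication with a nonnegative function, and by passing from $F$ to $w\mapsto\Lambda^*F(u+\Lambda w)$ for a linear map $\Lambda:\mathbb R^2\to H$.

(ii) If $F$ is quasimonotone, then $t\mapsto\langle F(u+tv),v\rangle$ cannot be positive at one point and negative at a later one. In particular, if $F$ is differentiable at $u$ and $v\perp F(u)$, then $\langle DF(u)v,v\rangle\ge0$.

**Lemma 2.2.** (i) [12] The zero set of a nonzero analytic function on a connected open subset of $\mathbb R^d$ is null.

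(ii) (Ponomarev; see [6, Theorem 6].) If a $C^1$ self-map of $\mathbb R^d$ has nonzero Jacobian almost everywhere, then preimages of null sets are null.

(iii) (Łojasiewicz; see [13].) Near each zero of an analytic map $F:\mathbb R^d\to\mathbb R^d$, there are $c>0$ and $m\ge2$ such that $g(u)\ge c\operatorname{dist}(u,F^{-1}(0))^m$.

## 3 Assumptions and Method

We study the following form of (1.3)–(1.4), run without a stopping test.

> **Algorithm 3.1**
>
> *Step 0.* Fix $\mu\in(0,1)$, $\lambda_1>0$, $\rho>1$ and $\xi_n\ge0$ with $\Xi=\sum\xi_n<\infty$. Put $\Gamma=\{\lambda_1\rho^j:j\in\mathbb Z\}$. Choose $u_1\in H$.
>
> *Step 1.* Compute $z_n$ and $u_{n+1}$ by (1.3).
>
> *Step 2.* Let $\lambda_{n+1}$ be the largest element of $\Gamma$ not exceeding the right side of (1.4). Increase $n$ by one and go to Step 1.

The assumptions are as follows.

- **(H1)** $F$ is quasimonotone and $L$-Lipschitz continuous on $H$.
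- **(H2)** Every point of $A$ is a zero of finite order.
- **(H3)** $C=H=\mathbb R^d$, and either $F$ is real analytic or $(\lambda_1+\Xi)L\le\frac12$.
- **(H4)** $S_D\ne\emptyset$.

**Remark 3.1.** Analytic operators on $\mathbb R^d$ satisfy (H2) automatically. The ratio $\rho$ may be arbitrarily close to $1$. Taking $\xi_n=0$ and $\lambda_1L\le\mu$ gives Tseng's algorithm with any constant step in $(0,1/L)$. When $C=H$, the iteration reads
$$u_{n+1}=T_{\lambda_n}u_n,\qquad T_\lambda u=u-\lambda F(u-\lambda F(u)).$$

The next lemma adapts estimates from [3].

**Lemma 3.1.** Assume (H1). The steps $\lambda_n$ lie in $[\min\{\lambda_1,\mu/(\rho L)\},\lambda_1+\Xi]$ and equal a constant $\lambda$ from some index $N$ on. If $C=H$, then
$$\|u_{n+1}-u\|^2\le\|u_n-u\|^2-(1-\mu^2)\lambda^2g(u_n)^2\qquad(n\ge N,\ u\in S_D).\tag{3.1}$$

*Proof.* The quotient in (1.4) is at least $\mu/L$, and rounding $\lambda_n+\xi_n$ gives at least $\lambda_n$. This proves the lower bound. The inequality $\lambda_{n+1}\le\lambda_n+\xi_n$ gives the upper bound and the convergence of $\lambda_n$. Since $\Gamma$ has no accumulation point in $(0,\infty)$, the sequence is eventually constant.

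For $C=H$, expanding the square and using $\langle F(z_n),z_n-u\rangle\ge0$ gives
$$\|u_{n+1}-u\|^2\le\|u_n-u\|^2-\lambda^2g(u_n)^2+\lambda^2\|F(u_n)-F(z_n)\|^2.$$
By Step 2, the last term is at most $\mu^2\lambda^2g(u_n)^2$. ∎

## 4 The Curvature Bound

In this section $H$ and $C$ are arbitrary, $F$ is continuous and quasimonotone, and $p\in A$ has finite order. The letters $c$ and $M$ denote positive constants that may change from line to line.

The first estimate below uses an argument of Aussel and Hadjisavvas [14]. The second is an application of Glaeser's inequality [15].

**Lemma 4.1.** There are a unit vector $e$ and $\gamma\in(0,1]$ such that, for $u$ near $p$,
$$\langle F(u),e\rangle\ge\gamma g(u),\tag{4.1}$$
$$\|DF(u)\|^2\le Mg(u).\tag{4.2}$$

*Proof.* Since $p\notin S_D$, some $q$ satisfies $\langle F(q),p-q\rangle>0$. Choose $r>0$ such that $\langle F(q'),u-q'\rangle>0$ whenever $\|q'-q\|\le2r$ and $\|u-p\|\le r$. For these points $\langle F(u),u-q'\rangle\ge0$. Taking $q'=q+(u-p)+rw$ with arbitrary $\|w\|\le1$ gives $\langle F(u),p-q\rangle\ge rg(u)$. This proves (4.1).

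For $\|w\|\le1$, the function $\phi_w=\langle F,e+\gamma w\rangle$ satisfies $0\le\phi_w\le2g$ near $p$. Taylor's formula gives, for small $t>0$,
$$0\le2g(u)-t\|\nabla\phi_w(u)\|+Mt^2.$$
Take $t=g(u)^{1/2}$, or let $t\to0$ if $g(u)=0$. Then $\|\nabla\phi_w(u)\|\le Mg(u)^{1/2}$. Since $\gamma DF(u)^*w=\nabla\phi_w(u)-\nabla\phi_0(u)$, (4.2) follows. ∎

We shall rescale planar sections of $F$, and the limits will be of the following kind. A nonzero polynomial map $(Q,R):\mathbb R^2\to\mathbb R^2$ is *admissible* if it is quasimonotone, $Q\ge0$ everywhere, and $xQ+yR\ge0$ for $x>0$. Write
$$(xQ,\,yR)=\sum_{\alpha=(i,j)}c_\alpha x^iy^j,\qquad c_\alpha\in\mathbb R^2.$$
The *support* is $\{\alpha:c_\alpha\ne0\}$, and the *weight* of $\alpha=(i,j)$ is $[\alpha]=2i+j$. Applying Lemma 2.1(ii) to the points $(x,\pm y)$ shows that
$$\text{if }yR\text{ is even in }y,\text{ then }yR\ge0\text{ on }\mathbb R^2.\tag{4.3}$$

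**Lemma 4.2.** If an admissible map has support $\{(i,j)\}$, then $j$ is even. Moreover, either $i$ is odd and $R=0$, or $i$ is even and $Q=0$.

*Proof.* If $Q\ne0$, then $Q\ge0$ forces $i$ odd and $j$ even, and (4.3) forces $R=0$. If $Q=0$, then $yR\ge0$ for $x>0$, so $j$ is even. By (4.3), $i$ is even too. ∎

**Lemma 4.3.** There is no admissible map whose support lies on a segment and contains its endpoints $\alpha^-=(i,j)$ and $\alpha^+=(i',j')$, where

- $i,j,j'$ are even, $i'$ is odd, and $[\alpha^-]<[\alpha^+]$;
- the first component of $c_{\alpha^-}$ and the second component of $c_{\alpha^+}$ vanish.

*Proof.* Suppose there is one. Write $\alpha^+-\alpha^-=m(q,-r)$ with $m\ge1$ and coprime integers $q,r$. Then $m$ and $q$ are odd, $r$ is even, and $r<2q$. For $xy\ne0$ put $t=x^qy^{-r}$. We have
$$xQ=x^iy^jU(t),\qquad yR=x^iy^jV(t),$$
where $U,V$ are polynomials with $U(0)=0\ne V(0)$ and $\deg V<\deg U=m$. By $Q\ge0$ and (4.3), both are nonnegative for $t>0$. Hence $w=V/U$ satisfies
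$$w\sim at^{-l}\quad(t\to0),\qquad w\sim bt^{-s}\quad(t\to+\infty),$$
with $a\ne0$, $b>0$ and integers $l,s\ge1$.

Where $Q>0$, put $h=R/Q=(x/y)w(t)$. Lemma 2.1(ii) with $v=(-h,1)$ gives $h_y-hh_x\ge0$. Differentiation yields
$$h_y-hh_x=-\frac{x}{y^2}E(t),\qquad E=w+rtw'+w(w+qtw').$$
On the line $y=1$, the variable $t=x^q$ takes every nonzero value and has the sign of $x$. Thus
$$tE(t)\le0\quad\text{whenever }U(t)\ne0.\tag{4.4}$$

As $t\to0$ from either side, $t^{2l}E(t)\to a^2(1-ql)$. By (4.4) this limit is zero, so $q=1$. Since $r$ is even and $r<2$, we get $r\le0$. But then $t^sE(t)\to b(1-rs)>0$ as $t\to+\infty$, contradicting (4.4). ∎

**Theorem 4.1.** There is $M$ such that, for all $u$ near $p$ and all $v\perp F(u)$,
$$0\le\langle DF(u)v,v\rangle\le M\|F(u)\|\,\|v\|^2.$$

*Proof.* The lower bound is Lemma 2.1(ii). For the upper bound, let $k$ be the least integer with $D^kF(p)\ne0$. After decreasing $\gamma$, we may perturb $e$ in (4.1) so that $D^kF(p)[e^k]\ne0$. Applying (4.1) at $p+te$ and letting $t\downarrow0$ gives
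$$\langle D^kF(p)[e^k],e\rangle>0.\tag{4.5}$$

Suppose the bound fails. Then there are $p_n\to p$ and unit vectors $v_n\perp F(p_n)$ with $\langle DF(p_n)v_n,v_n\rangle>ng(p_n)$. By (4.2), $g(p_n)>0$. We pass to subsequences finitely many times without changing notation.

*Step 1: planar sections.* Put
$$Q_n(X,Y)=\langle F(p_n+Xe+Yv_n),e\rangle,\qquad R_n(X,Y)=\langle F(p_n+Xe+Yv_n),v_n\rangle.$$
The maps $(Q_n,R_n)$ are quasimonotone. On a fixed neighbourhood of the origin they are bounded in $C^{2k+1}$ and satisfy $\gamma|R_n|\le Q_n$. Since $Q_n(0)>0=R_n(0)$, quasimonotonicity gives $XQ_n+YR_n\ge0$ for $X>0$. Also,
$$\kappa_n:=\partial_YR_n(0)/Q_n(0)\to\infty.$$

Replace $Q_n,R_n$ by their Taylor polynomials of degree $2k$, and let $c^n_\alpha$ be the resulting coefficients of $(XQ_n,YR_n)$. We may assume that $I=\{\alpha:c^n_\alpha\ne0\}$ does not depend on $n$, and that $c^n_\alpha/\|c^n_\alpha\|\to\hat c_\alpha$ for $\alpha\in I$. By (4.5), $\|c^n_{(k+1,0)}\|\ge c>0$. Since $R_n(0)=0$, the least weight in $I$ is $2$. It is attained at $(1,0)$ and $(0,2)$, and
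$$\|c^n_{(0,2)}\|=\kappa_n\|c^n_{(1,0)}\|.\tag{4.6}$$

*Step 2: choice of a family of scales.* We shall substitute $X=K_nb^2x$ and $Y=by$. The term with index $\alpha=(i,j)$ then has size
$$m_\alpha(b)=\|c^n_\alpha\|K_n^ib^{[\alpha]}.$$

Call $J\subset I$ *bad* if it consists of two indices of equal weight or of three noncollinear indices. For each bad $J$, choose real numbers $t_\alpha$, $\alpha=(i,j)\in J$, with
$$\sum t_\alpha=0,\qquad\sum t_\alpha[\alpha]=0,\qquad\sum t_\alpha i=1.$$
For every $b>0$ we then have
$$\sum_{\alpha\in J}t_\alpha\log m_\alpha(b)=\log K_n-\ell_n(J),\tag{4.7}$$
where $\ell_n(J)=-\sum t_\alpha\log\|c^n_\alpha\|$. There are finitely many bad sets. We can therefore choose $K_n\in[\kappa_n^{1/3},\kappa_n^{2/3}]$ so that $|\log K_n-\ell_n(J)|\to\infty$ for all of them.

*Step 3: limits.* For positive sequences write $b\ll b'$ if $b_n/b'_n\to0$. Let $b\ll K^{-1/2}$, and put $a_n=K_nb_n^2$ and $\sigma_n=\max_\alpha m_\alpha(b_n)$. Then $a_n,b_n\to0$ and $\sigma_n\ge ca_n^{k+1}$. Consider the quasimonotone maps
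$$\sigma_n^{-1}\big(a_nQ_n(a_nx,b_ny),\ b_nR_n(a_nx,b_ny)\big).\tag{4.8}$$
On bounded sets, their Taylor remainders are at most
$$M\,\frac{a_n^{2k+2}+b_n^{2k+2}}{a_n^{k+1}}=M\big(a_n^{k+1}+K_n^{-k-1}\big)\longrightarrow0.$$

Along a subsequence, (4.8) thus converges to an admissible map, which we call the *limit at scale $b$*. Its coefficient with index $\alpha$ is $\hat c_\alpha\lim m_\alpha(b_n)/\sigma_n$. Its support contains no bad set, since otherwise the left side of (4.7) would be bounded. So the support is collinear, and its elements have distinct weights.

*Step 4: a chain of monomial limits.* If $\alpha,\beta\in I$ have different weights, there is a positive sequence $b_{\alpha\beta}$ such that
$$m_\alpha(b)/m_\beta(b)=(b/b_{\alpha\beta})^{[\alpha]-[\beta]}.\tag{4.9}$$
For distinct indices of equal weight, this quotient does not depend on $b$. By Step 2 we may assume that it tends to $0$ or $\infty$.

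We may also assume that the ratio of any two of the sequences $b_{\alpha\beta}$, $K^{-1}$, $K^{-1/2}$ converges in $[0,\infty]$. Call two of them equivalent if the limit is finite and positive. Let $b^{(1)}\ll\dots\ll b^{(s)}$ represent the classes that are $\ll K^{-1/2}$, and put
$$b^{(s+1)}=K^{-1/2},\qquad\bar b^{(0)}_n=b^{(1)}_n/n,\qquad\bar b^{(l)}=\big(b^{(l)}b^{(l+1)}\big)^{1/2}\quad(1\le l\le s).$$
At scale $\bar b^{(l)}$, every quotient $m_\alpha/m_\beta$ with $\alpha\ne\beta$ tends to $0$ or $\infty$. The limit at that scale is therefore supported at a single index $\alpha_l$.

At scale $\bar b^{(0)}$, lower weights dominate higher ones. By (4.6), $m_{(0,2)}/m_{(1,0)}=\kappa_n/K_n\to\infty$. Hence $\alpha_0=(0,2)$.

At scale $\bar b^{(s)}\gg K^{-1}$, we have $b_n/a_n\to0$. The inequality $\gamma|R_n|\le Q_n$ then shows that the limit has $R=0$. By Lemma 4.2, the first coordinate of $\alpha_s$ is odd.

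Consequently there is $l\in\{1,\dots,s\}$ such that the first coordinate of $\alpha_{l-1}$ is even and that of $\alpha_l$ is odd.

*Step 5: the transition.* Let $J$ be the support of the limit at scale $b^{(l)}$. Let $\alpha^-$ and $\alpha^+$ be its elements of least and greatest weight. For $\alpha\ne\alpha^+$, the quotient $m_\alpha/m_{\alpha^+}$ is bounded at scale $b^{(l)}$. We claim that it tends to zero at scale $\bar b^{(l)}$.

If $[\alpha]<[\alpha^+]$, the claim follows from (4.9). If $[\alpha]\ge[\alpha^+]$, then $\alpha\notin J$, so the quotient tends to zero at scale $b^{(l)}$. For equal weights it does not depend on the scale. For $[\alpha]>[\alpha^+]$, (4.9) gives $b_{\alpha\alpha^+}\gg b^{(l)}$, hence $b_{\alpha\alpha^+}\gg\bar b^{(l)}$, and the claim follows again.

Thus $\alpha^+=\alpha_l$. Reversing the inequalities gives $\alpha^-=\alpha_{l-1}$. The coefficients at these endpoints are positive multiples of $\hat c_{\alpha_l}$ and $\hat c_{\alpha_{l-1}}$. By Lemma 4.2, applied at the scales $\bar b^{(l)}$ and $\bar b^{(l-1)}$, the limit at scale $b^{(l)}$ has all the properties excluded by Lemma 4.3. This contradiction proves the theorem. ∎

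**Remark 4.1.** Theorem 4.1 would be immediate if $F/\|F\|$ were Lipschitz near $p$. That is false even for polynomial gradients. Put $s=x+y^2$ and $f=s^3+\epsilon^2sy^4$. The sublevel sets of $f$ are $\{x\le s_c(y)-y^2\}$, where $s_0=0$ and
$$s_c(y)=c^{1/3}\sigma(\epsilon^{1/2}|c|^{-1/6}y),\qquad\sigma(t)^3+t^4\sigma(t)=1.$$
The function $\sigma$ is smooth, and it is analytic in $t^{-4}$ at infinity. Hence $|s_c''|\le M\epsilon$, and $f$ is quasiconvex for small $\epsilon>0$. Its only critical point is the origin, which is not a minimizer. Yet $\partial_x(f_y/f_x)=4/y$ on the parabola $s=0$.

## 5 Convergence from Almost Every Initial Point

From now on $H=\mathbb R^d$.

### 5.1 The local estimate

Assume (H1), and let $p\in A$ have finite order. Fix $\lambda>0$ and $\theta\ge0$, and put
$$Tu=u-\lambda F(u-\theta F(u)).$$
For $\theta=\lambda$ this is Tseng's iteration near any such $p$ in the interior of $C$. For $\theta=0$ it is the forward step.

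The map $T$ may contract volume. The next lemma shows that, along an orbit, it contracts volume no faster than it decreases $g$.

**Lemma 5.1.** There is a closed ball $W$ centred at $p$ on which $\mathrm{Id}-T$ is $\frac12$-Lipschitz and $\|Tu-u\|\le2\lambda g(u)$. Moreover, there is $M$ such that, whenever $u,Tu,\dots,T^nu\in W$,
$$\sum_{j=0}^ng(T^ju)\le M,\qquad g(T^nu)\le Mg(u)\det D(T^n)(u).\tag{5.1}$$

*Proof.* Evaluate $F$, $DF$ and $g$ at $u$. By (4.2), $DF=O(g^{1/2})$. Taylor's formula therefore gives
$$Tu-u=-\lambda F+O(g^{3/2}),\tag{5.2}$$
$$DT(u)=\mathrm{Id}-\lambda DF+O(g),\qquad F(Tu)=F-\lambda DF\,F+O(g^2).$$
For small $W$, these imply the first assertions and $\det DT\ge2^{-d}$. By (4.1) and (5.2), we may also arrange that $\langle u-Tu,e\rangle\ge\frac12\lambda\gamma g(u)$ on $W$. Summing along the orbit proves the first bound in (5.1).

If $g(u)>0$, put $\nu=F/g$. The expansions above give
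$$\det DT(u)=1-\lambda\operatorname{tr}DF+O(g),\qquad\frac{g(Tu)}{g(u)}=1-\lambda\langle DF\nu,\nu\rangle+O(g).$$
Theorem 4.1, applied to an orthonormal basis of $\nu^\perp$, shows that $\operatorname{tr}DF-\langle DF\nu,\nu\rangle=O(g)$. Hence
$$g(Tu)\le(1+Mg(u))\,g(u)\det DT(u).$$
This also holds if $g(u)=0$, since then $Tu=u$. Iterating it and using the first bound in (5.1) proves the second. ∎

Let $E$ be the closed set of points whose forward orbit stays in $W$. By Lemma 5.1, the orbit of each $u\in E$ has finite length and converges to a zero $\pi(u)$ of $F$.

**Theorem 5.1.** There is $M$ such that, for every $Z\subset\mathbb R^d$,
$$\big|\{u\in E:\pi(u)\in Z\}\big|\le M\,\mathcal H^{d-1}(Z).$$

*Proof.* The map $T$ is injective on $W$ and maps $E$ into itself. For $y\in T^nE$, let $y_n$ be the unique point of $E$ with $T^ny_n=y$. Then $y_m=T^{n-m}y_n$ for $m\le n$. By (5.1), the sum of $g(y_n)$ over all $n$ with $y\in T^nE$ is at most $M$.

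For a Borel set $B$, the second bound in (5.1) and the change of variables $y=T^nu$ now give
$$\int_E\sum_{n\ge0}g(T^nu)\mathbf 1_B(T^nu)\,du\le M\int_B\ \sum_{n:\,y\in T^nE}g(y_n)\,dy\le M^2|B|.\tag{5.3}$$

Fix $a\in\mathbb R^d$ and $0<\epsilon\le1$, and take for $B$ the ball $B(a,3\epsilon)$. Let $u\in E\setminus B$ satisfy $\pi(u)\in B(a,\epsilon)$. Let $N$ be the last index with $\|T^Nu-\pi(u)\|\ge2\epsilon$. All later iterates lie in $B$. Since $T$ fixes $\pi(u)$ and $\mathrm{Id}-T$ is $\frac12$-Lipschitz,
$$\epsilon\le\|T^{N+1}u-\pi(u)\|\le2\lambda\sum_{n>N}g(T^nu).$$
So the integrand on the left of (5.3) is at least $\epsilon/(2\lambda)$ at every such $u$. It follows that
$$\big|\{u\in E:\pi(u)\in B(a,\epsilon)\}\big|\le|B|+\frac{2\lambda M^2}{\epsilon}|B|\le M'\epsilon^{d-1}.$$
Cover $Z$ by balls, sum these inequalities, and take the infimum over all covers. ∎

### 5.2 Global convergence

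**Theorem 5.2.** Assume (H1)–(H3), and let $Z\subset A$ satisfy $\mathcal H^{d-1}(Z)=0$. Then the initial points from which Algorithm 3.1 converges to a point of $Z$ form a null set.

*Proof.* We may assume $A\ne\emptyset$. Let $\lambda\in\Gamma$ with $\lambda\le\lambda_1+\Xi$. If $F$ is analytic, then $\det DT_\lambda$ is analytic and equals $1$ on $A$, by (4.2). By Lemma 2.2, preimages of null sets under $T_\lambda$ are null. In the other case of (H3), the map $\mathrm{Id}-T_\lambda$ has Lipschitz constant at most $\lambda L(1+\lambda L)\le\frac34$. Then $T_\lambda$ is bi-Lipschitz, and the same conclusion holds. There are countably many finite compositions of these maps. Therefore
$$\text{the initial points whose run meets a given null set form a null set.}\tag{5.4}$$

For each such $\lambda$, cover $A$ by the interiors of countably many balls $W$ from Lemma 5.1. By Theorem 5.1, the corresponding sets $\{u\in E:\pi(u)\in Z\}$ are null. So is their union over all these balls and all $\lambda$. By Lemma 3.1, every run converging to a point of $Z$ has an eventually constant step, so it meets this union. Now apply (5.4). ∎

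**Theorem 5.3.** Assume (H1)–(H4), let $d\ge2$, and suppose that $A$ is countable, as it is under condition (d). Then, for almost every $u_1$, Algorithm 3.1 converges to a point $u^*\in S_D$.

If $F$ is analytic and (d) holds, each of these runs satisfies $\|u_n-u^*\|=O(n^{-\beta})$ for some $\beta>0$.

*Proof.* By (3.1), $\{u_n\}$ is bounded and $g(u_n)\to0$. Hence $\|u_{n+1}-u_n\|\to0$, and the cluster set is a connected set of zeros of $F$. If it meets $S_D$, then (3.1) gives convergence to that point. Otherwise it is a connected subset of the countable set $A$, so it is a single point. Since $d\ge2$, we have $\mathcal H^{d-1}(A)=0$. By Theorem 5.2, the second case occurs only for a null set of initial points.

The rate follows by the usual error-bound argument; compare [16]. Under (d), $u^*$ has positive distance from $A$. Hence $\delta_n=\operatorname{dist}(u_n,S_D)$ equals $\operatorname{dist}(u_n,F^{-1}(0))$ for large $n$. Lemma 2.2(iii) and (3.1) give $\delta_{n+1}^2\le\delta_n^2-c\delta_n^{2m}$, so $\delta_n=O(n^{-1/(2m-2)})$. Finally, (3.1) with $u=P_{S_D}(u_n)$, applied at all later indices, gives $\|u_n-u^*\|\le2\delta_n$. ∎

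**Corollary 5.1.** Let $f\in C^\infty(\mathbb R^d)$ be quasiconvex, attain its minimum, and have an $L$-Lipschitz gradient. Suppose its nonminimizing critical points are zeros of finite order of $\nabla f$ and form an $\mathcal H^{d-1}$-null set. Then gradient descent with a constant step $\lambda\in(0,1/L)$ converges to a global minimizer from almost every initial point.

*Proof.* Convergence to a critical point follows as in Kiwiel and Murty [17]. Indeed, $f(u_n)$ decreases and $\sum\|\nabla f(u_n)\|^2<\infty$. By quasiconvexity, every $q$ with $f(q)\le\inf_nf(u_n)$ satisfies
$$\|u_{n+1}-q\|^2\le\|u_n-q\|^2+\lambda^2\|\nabla f(u_n)\|^2.$$
Taking a minimizer for $q$ gives boundedness, and then taking a cluster point gives convergence.

The map $F=\nabla f$ is quasimonotone. Its Minty solutions minimize $f$, because $f$ is nondecreasing along rays issuing from them. So the nonminimizing critical points lie in $A$. Since $\mathrm{Id}-\lambda\nabla f$ is bi-Lipschitz, the proof of Theorem 5.2 applies with $\theta=0$. ∎

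### 5.3 A complete criterion for analytic operators

Call $p\in A$ a *barrier point* if near $p$ one can write $F=\varphi^mG$, with $m\ge1$, an analytic function $\varphi$ and an analytic map $G$, such that
$$\varphi(p)=0,\qquad\langle\nabla\varphi(p),G(p)\rangle\ne0.$$

**Theorem 5.4.** Let $F$ be analytic and satisfy (H1), and let $C=\mathbb R^d$. Let $\mathcal B$ be the set of initial points from which Algorithm 3.1 converges to a point of $A$.

(i) If $A$ has a barrier point, then $\mathcal B$ has nonempty interior.

(ii) Otherwise $\mathcal B$ is null.

*Proof.* We may assume $A\ne\emptyset$, so $F\not\equiv0$. Suppose that $F=\varphi^mG$ near some $p\in A$, with $\varphi(p)=0$, $\nabla\varphi(p)\ne0$ and $G(p)\ne0$. Applying (4.1) on both sides of $\{\varphi=0\}$ shows that $m$ is even. Thus $3m/2\ge m+1$, and (5.2) gives
$$\varphi(T_\lambda u)=\varphi(u)-\lambda\varphi(u)^m\langle\nabla\varphi(u),G(u)\rangle+O(|\varphi(u)|^{m+1}).\tag{5.5}$$
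This is uniform for $\lambda$ in the interval of Lemma 3.1.

(i) Let $p$ be a barrier point. Changing the sign of $\varphi$ if necessary, assume $\langle\nabla\varphi(p),G(p)\rangle>0$. By (5.5), there is a closed ball about $p$, disjoint from $S_D$, in which $\varphi(u)>0$ implies
$$0<\varphi(T_\lambda u)\le\varphi(u)-c\|T_\lambda u-u\|.$$
If $\varphi(u_1)>0$, the run therefore has length at most $\varphi(u_1)/c$ up to its first exit from the ball. For $u_1$ close enough to $p$, it cannot exit. It converges, and by (5.2) its limit is a zero of $F$. This zero lies in $A$.

(ii) Every zero of $F$ has finite order. It therefore lies in one of the countably many sets $\{\varphi=0,\ \nabla\varphi\ne0\}$, where $\varphi$ is a component of $F$ or a partial derivative, of any order, of a component. Cover each such set by countably many analytic coordinate boxes in which $\varphi$ is a coordinate.

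In each box write $F=\varphi^mG$ with $m\ge0$ maximal. By Lemma 2.2(i), the zeros of $G$ on the slice $\{\varphi=0\}$ form an $\mathcal H^{d-1}$-null set. Let $Z$ be the intersection of $A$ with the union of these null sets. Theorem 5.2 disposes of the runs converging to points of $Z$.

Now let $u_n\to p\in A\setminus Z$. Then (5.5) holds near $p$. Since $S_D$ is closed, the nearby points of $\{\varphi=0\}$ belong to $A$. None is a barrier point, so $\langle\nabla\varphi,G\rangle=O(|\varphi|)$. As $g$ is comparable to $\varphi^m$, (5.5) yields, for large $n$,
$$|\varphi(u_{n+1})|\ge(1-Mg(u_n))\,|\varphi(u_n)|.$$
By Lemmas 3.1 and 5.1, $\sum g(u_n)<\infty$. Hence $\varphi(u_n)\to0$ forces $\varphi(u_n)=0$ for large $n$. The run thus meets the null set $F^{-1}(0)$, and (5.4) finishes the proof. ∎

**Remark 5.1.** If $d=1$ and $F$ is analytic, every point of $A$ is a barrier point. Under condition (d), the line is therefore the only dimension in which an unconstrained analytic problem has $|\mathcal B|>0$.

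## 6 Examples

**Example 6.1.** On $C=\mathbb R^2$, write $u=(x,y)$ and put
$$F_1(u)=\frac{(2+\sin x+\sin y)\,u}{\sqrt{1+\|u\|^2}},\qquad F_2(u)=\frac{(1+\sin x)\,u}{\sqrt{1+\|u\|^2}}.$$
These are planar versions of the example $1+\sin z$ in [4]. Both are analytic, Lipschitz and quasimonotone, with $S_D=\{0\}$. For $F_1$, the set $A$ is a translated lattice, and almost every run converges to $0$. For $F_2$, the set $A$ consists of lines of barrier points, and an open set of initial points leads to limits in $A$.

**Example 6.2 (finite order is needed).** Let $d\ge2$ and $C=\mathbb R^d$, and write $u=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Put
$$\psi=(\|y\|^2+x^4)^{1/2},\qquad f=x+\psi,\qquad\phi=\exp(-\|u\|^2-\|u\|^{-2}).$$
Define $F(0)=0$ and, elsewhere,
$$F=\phi\nabla f=\phi\cdot(1+2x^3/\psi,\ y/\psi).$$
The function $f$ is convex, so $F$ is quasimonotone. The derivatives of $f$ grow at most polynomially in $\|u\|$ and $1/\|u\|$, so $F$ is $C^\infty$ and Lipschitz. We have $S_D=\{(-\frac12,0)\}$ and $A=\{0\}$. Thus (a)–(d) hold.

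Let $\Omega=\{0<x<\delta,\ \|y\|<x^2\}$, and let $\lambda$ range over a compact subinterval of $(0,\infty)$. On $\Omega$ we have $x^2\le\psi\le\sqrt2x^2$ and $\phi\le e^{-1/(2x^2)}$. Hence $z=u-\lambda F(u)$ is obtained by multiplying $x$ and $y$ by scalars $1+o(1)$, uniformly as $\delta\to0$. For small $\delta\le\frac18$, it follows that
$$T_\lambda u=(x-\tau a,\ (1-\tau b)y),$$
where $0<\tau=\lambda\phi(z)=o(x^2)$, $1\le a\le2$ and $1/(2x^2)\le b\le2/x^2$. Therefore
$$(x-\tau a)^2\ge x^2(1-4\tau/x)\ge x^2(1-\tau b)>\|(1-\tau b)y\|.$$
So $\Omega$ is invariant. Along a run in $\Omega$ the coordinate $x$ decreases, and its limit is $0$, since otherwise $\tau$ would stay bounded below. Every run starting in $\Omega$ converges to the non-Minty solution $0$.

**Example 6.3 (an active constraint).** Let $C=[-1,1]\times[0,1]$ and $F(u)=\phi(u)(1,1)$, where $\phi(u)=\|u\|^2/(1+\|u\|^2)$. This operator is analytic, Lipschitz and quasimonotone, with $S_D=\{(-1,0)\}$ and $A=\{0\}$.

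Let $\Omega=\{0<x<\delta,\ |y|<x^{5/2}\}$, with $\lambda$ as in Example 6.2. For small $\delta$ and $u\in\Omega$, (1.3) gives $z=(x-\lambda\phi(u),0)$ and $\phi(u)-\phi(z)=O(x^3)$. The next iterate is
$$\big(x-\lambda x^2+o(x^2),\ O(x^3)\big)\in\Omega.$$
Every run starting in $\Omega$ therefore converges to $0$. Here the projection reduces the motion to one dimension, so Theorem 5.3 does not extend to arbitrary $C$.

## 7 Conclusion

Near a non-Minty zero of finite order, quasimonotonicity bounds the transversal curvature of the operator. This limits the volume that Tseng's iteration can carry into a small set. For unconstrained analytic problems in dimension at least two, the separation condition of [4] thus gives convergence to a Minty solution from almost every initial point, at a polynomial rate and without a growth hypothesis. Without that condition, convergence to non-Minty zeros has positive probability exactly when there is a barrier point.

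The proof of Theorem 5.1 uses a single iteration map, which is why the adaptive step is rounded. We have not proved the almost-everywhere statements for the unrounded rule (1.4), although Examples 6.2 and 6.3 apply to it as well.
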